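\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks

\def\thetabf{\boldsymbol\theta}
\def\Deltabf{\boldsymbol\Delta}
\def\hbf{{\bf h}}
\def\nbf{{\bf n}}
\def\qbf{{\bf q}}
\def\sbf{{\bf s}}
\def\vbf{{\bf v}}
\def\wbf{{\bf w}}
\def\xbf{{\bf x}}
\def\zbf{{\bf z}}
\def\Bc{{\cal B}}
\def\Kc{{\cal K}}
\def\Sc{{\cal S}}
\def\mae{{\mathbb E}}
\def\nn{\nonumber}
\newcommand{\rms}[1]{\|#1\|_{\mae}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Optimality Gap Bound for
Multi-Model Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the optimality gap bound of Zhang, Dong,
Liang, Afana, and Ahmed for multi-model wireless federated learning (FL) with
downlink beamforming. Existing proofs of related bounds compare the FL iterates
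with centralized gradient descent. We show that no such comparison is needed.
The bound follows from the triangle inequality and the fact that, under strong
convexity, a bounded gradient limits the distance to the optimum. The proof
covers the entire stated range of learning rates and uses neither smoothness,
bounded gradient divergence, nor unbiased mini-batches. It also gives smaller
constants, reducing the beamforming term by a factor equal to the number of
devices per group.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In federated learning (FL) \cite{McMahan}, devices train a shared model by
repeatedly exchanging its parameters with a server. When the exchange is
wireless, noise and interference enter every update. Transmission schemes are
therefore often designed by minimizing an upper bound on the training error.

For a single model, wireless FL has been studied with a noisy uplink
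\cite{Yang}, a noisy downlink \cite{Amiri}, and both \cite{ZhangJoint}.
For several models trained at once, Bhuyan, Moharir, and Joshi \cite{Bhuyan}
analyzed round robin scheduling over error-free links. Zhang \emph{et al.}\
\cite{ZhangDL} added receiver noise and inter-model interference, and based
their downlink beamforming design on a bound on the expected optimality gap
\cite[Prop.~1]{ZhangDL}. They omit its proof for lack of space, indicating that
it draws on \cite[Th.~2]{Bhuyan}. The proof of the uplink counterpart in
\cite{ZhangUL} is also omitted, and we know of no published proof of either
bound.

The closest written arguments we know are those of \cite[Th.~2]{Bhuyan} and of
the bounds for segmented transmission in \cite{SegOTA,SegAB}. In particular,
\cite[Prop.~1]{SegOTA} has the same form as \cite[Prop.~1]{ZhangDL}. Its proof
introduces a centralized gradient descent trajectory, invokes a contraction
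lemma for it, and then separately bounds the gradient divergence, the mini-batch
error, and the communication error. However, for $L$-smooth and
$\lambda$-strongly convex losses, that lemma assumes a learning rate
$\eta<1/L$, whereas \cite{ZhangDL} allows any $\eta<1/\lambda$. The lemma does
not extend to this range: for the loss $(\lambda x^2+Ly^2)/2$ and
$2/L<\eta<1/\lambda$, a gradient step increases $|y|$ whenever $y\neq0$.

This paper proves \cite[Prop.~1]{ZhangDL} as stated, without an auxiliary
trajectory or a contraction lemma. We bound the local training steps only by
their length. We then recover the apparent contraction factor from a scalar
inequality, using a bound on the distance to the optimum that holds at every
round. That distance bound is well known; see Rakhlin, Shamir, and Sridharan
\cite[Lemma~2]{Rakhlin} and Nguyen \emph{et al.}\ \cite{Nguyen}. Summing the
updates over a frame follows \cite{ZhangDL}. Our contribution is to show that
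these ingredients suffice. Every estimate we use is derived below.

\section{System Model}
\label{sec:model}
Sections~\ref{sec:model} and~\ref{sec:trans} restate the system of
\cite{ZhangDL}.

\subsection{Multi-Model FL System}
There are $K$ devices and $M$ models, where $M$ divides $K$. Model $m$ has
parameter vector $\thetabf_m\in\mathbb R^{D_m}$ and sample-wise loss
$L_m(\thetabf_m;\sbf,v)$. The local loss $F_m^k$ is the average of $L_m$ over
the dataset $\Sc_m^k$ at device $k$. The global loss is
$F_m=\sum_k|\Sc_m^k|F_m^k/\sum_k|\Sc_m^k|$, and $\thetabf_m^\star$ is its
minimizer.

Frame $n=0,1,\ldots$ consists of the communication rounds
$t=nM,\ldots,(n+1)M-1$. For each frame, the devices are split into groups
$\Kc_1,\ldots,\Kc_M$ of equal size. In round $t$, group $i$ trains the model
$m$ with $m\equiv i-t\pmod M$. Thus, each device trains each model exactly once
per frame.

\subsection{Wireless Communication Model}
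The server is a base station (BS) with $N$ antennas. Parameters are sent in
analog form, two real entries per complex symbol. This identifies
$\mathbb R^{D_m}$ with $\mathbb C^{D_m/2}$ and preserves norms, so we use the
same notation for both representations. In frame $n$, let
$\hbf_{k,n}\in\mathbb C^N$ be the downlink channel of device $k$, and let
$\wbf^{\text{dl}}_{j,n}\in\mathbb C^N$ be the beamformer for group $j$. We
collect the beamformers in $\wbf^{\text{dl}}_n$ and, suppressing $n$, write
$g_{kj}\triangleq(\wbf^{\text{dl}}_{j,n})^H\hbf_{k,n}$. Reception requires
$g_{ki}\ne0$ for $k\in\Kc_i$.

The downlink and uplink receiver noise vectors are
$\nbf^{\text{dl}}_{k,t}\sim\mathcal{CN}({\bf 0},\sigma_{\text d}^2{\bf I})$ and
$\nbf^{\text{ul}}_{m,t}\sim\mathcal{CN}({\bf 0},\sigma_{\text u}^2{\bf I})$.
Each is independent of the other noise vectors and of everything generated
before it is received. With $D_{\max}\triangleq\max_mD_m$, their mean squared
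norms are at most
$\tilde\sigma_{\text d}^2\triangleq\sigma_{\text d}^2D_{\max}/2$ and
$\tilde\sigma_{\text u}^2\triangleq\sigma_{\text u}^2D_{\max}/2$, respectively.
As in \cite{ZhangDL}, expectations are over the noise, the mini-batches, and
the initial models if random. The groups, channels, and beamformers are held
fixed.

\section{Multi-Model Downlink-Uplink Transmissions}
\label{sec:trans}
Consider a round $t$ of frame $n$ in which group $i$ trains model $m$. Let
$\thetabf_{m,t}$ be the global model at the start of the round.

\subsection{Downlink Broadcast}
The BS normalizes the $M$ models, zero-pads them to a common length, and
transmits them together. Device $k\in\Kc_i$ multiplies its received signal by
$\|\thetabf_{m,t}\|/g_{ki}$ and obtains
\begin{align}
\thetabf^{k,0}_{m,t}=\thetabf_{m,t}+\frac{\|\thetabf_{m,t}\|}{g_{ki}}
\Big(\sum_{j\ne i}g_{kj}\vbf_{j,t}+\nbf^{\text{dl}}_{k,t}\Big).
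\label{eq:dl}
\end{align}
Here $\vbf_{j,t}$ is the part of the normalized signal for group $j$ that
overlaps model $m$. For any padding positions, $\|\vbf_{j,t}\|\le1$.

\subsection{Local Model Update}
Device $k$ takes $J\ge1$ steps with learning rate $\eta_n>0$:
\begin{align}
\thetabf^{k,\tau+1}_{m,t}=\thetabf^{k,\tau}_{m,t}
-\eta_n\nabla F_m^k(\thetabf^{k,\tau}_{m,t};\Bc^{k,\tau}_{m,t})
\label{eq:sgd}
\end{align}
for $\tau=0,\ldots,J-1$, where $\nabla F_m^k(\cdot\,;\Bc)$ is the average of
$\nabla L_m$ over the mini-batch $\Bc\subseteq\Sc_m^k$.

\subsection{Uplink Aggregation}
The groups use orthogonal uplink channels, and over-the-air aggregation within
group $i$ gives
\begin{align}
\thetabf_{m,t+1}=\sum_{k\in\Kc_i}\rho_k\thetabf^{k,J}_{m,t}
+\nbf^{\text{ul}}_{m,t}
\label{eq:ul}
\end{align}
with fixed weights $\rho_k\in[0,1]$ that sum to one in each group. In
particular, $\sum_{k=1}^K\rho_k^2\le\sum_{k=1}^K\rho_k=M$.

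\section{Multi-Model Optimality Gap Bound}
\label{sec:bound}

\subsection{Convergence Rate Analysis}
The assumptions of \cite{ZhangDL} are as follows, for all models, devices,
rounds, local iterations, and local data samples.

\begin{assumption}\label{as:convex}
Each $F_m^k$ is $\lambda$-strongly convex and $L$-smooth.
\end{assumption}

\begin{assumption}\label{as:bounded}
There are $r,\mu>0$, $\beta_1\ge1$, and $\beta_2\ge0$ such that
(a)~$\|\thetabf_{m,t}\|^2\le r$;
(b)~$\mae[\|\nabla F_m^k(\thetabf_m)\|^2]\le\mu$; and
(c)~$\|\nabla L_m(\thetabf_m;\sbf,v)\|^2\le
\beta_1\|\nabla F_m^k(\thetabf_m)\|^2+\beta_2$.
\end{assumption}

\begin{assumption}\label{as:div}
For some $\phi\ge0$ and $c_k\in[0,1]$, we have
$\mae[\|\nabla F_m(\thetabf_{m,t})
-\sum_kc_k\nabla F_m^k(\thetabf^{k,\tau}_{m,t})\|^2]\le\phi$.
\end{assumption}

We use (a) only in expectation. We use (b) and (c) only when $\thetabf_m$ is a
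global iterate or a local iterate of device $k$. These weaker forms matter:
(a) cannot hold surely under Gaussian uplink noise, and (b) on all of
$\mathbb R^{D_m}$ would contradict strong convexity \cite{Nguyen}. The weaker
forms are consistent. For example, with
$L_m=\frac\lambda2\|\thetabf_m-\sbf\|^2$ and a deterministic initialization,
they hold for suitable constants over any finite number of frames.

Fix a model $m$. Let $\xbf_n\triangleq\thetabf_{m,nM}-\thetabf_m^\star$ and
$B\triangleq\sqrt{\beta_1\mu+\beta_2}\ge\sqrt\mu$. We work with the norm
$\rms{\xbf}\triangleq(\mae[\|\xbf\|^2])^{1/2}$.

We first bound the distance to the optimum. Since $F_m$ is $\lambda$-strongly
convex and $\nabla F_m(\thetabf_m^\star)={\bf 0}$, we have
$\lambda\|\xbf_n\|^2\le\xbf_n^T\nabla F_m(\thetabf_{m,nM})$, and hence
$\lambda\|\xbf_n\|\le\|\nabla F_m(\thetabf_{m,nM})\|$. As $\nabla F_m$ is a
convex combination of the $\nabla F_m^k$'s, Assumption~\ref{as:bounded}(b)
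gives
\begin{align}
\lambda\rms{\xbf_n}\le\sqrt\mu\le B,\quad\forall n.
\label{eq:radius}
\end{align}

Next, consider frame $n$. Let $i_k$ be the group of device $k$, and let $t_k$
be the round in which it trains model $m$. Combining
\eqref{eq:dl}--\eqref{eq:ul} and summing over the frame, we obtain
\begin{align}
\xbf_{n+1}=(\xbf_n+\zbf)+\qbf+\Deltabf
\label{eq:frame}
\end{align}
where the noise, interference, and training terms are
\begin{align}
\zbf&\triangleq\sum_{k=1}^K\frac{\rho_k\|\thetabf_{m,t_k}\|}{g_{ki_k}}
\nbf^{\text{dl}}_{k,t_k}+\sum_{t=nM}^{(n+1)M-1}\nbf^{\text{ul}}_{m,t},\nn\\
\qbf&\triangleq\sum_{k=1}^K\sum_{j\ne i_k}\rho_k\frac{g_{kj}}{g_{ki_k}}
\|\thetabf_{m,t_k}\|\vbf_{j,t_k},\nn\\
\Deltabf&\triangleq-\eta_n\sum_{k=1}^K\rho_k\sum_{\tau=0}^{J-1}
\nabla F_m^k(\thetabf^{k,\tau}_{m,t_k};\Bc^{k,\tau}_{m,t_k}).\nn
\end{align}
We bound the three parts of \eqref{eq:frame} in terms of $B$ and
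\begin{align}
I_n\triangleq\sum_{k=1}^K\sum_{j\ne i_k}\frac{|g_{kj}|^2}{|g_{ki_k}|^2},\qquad
V_n\triangleq\sum_{k=1}^K\frac{\tilde\sigma_{\text d}^2}{|g_{ki_k}|^2}.\nn
\end{align}

\emph{1) Noise:} List the summands of $\zbf$ in order of reception, breaking
ties arbitrarily. Each is a fresh zero-mean vector times a scalar determined
earlier. It is therefore orthogonal in mean square to $\xbf_n$ and to all
preceding summands, so
\begin{align}
\rms{\xbf_n+\zbf}^2\le\rms{\xbf_n}^2+rV_n+M\tilde\sigma_{\text u}^2.
\label{eq:noise}
\end{align}

\emph{2) Interference:} By the triangle inequality, followed by the
Cauchy--Schwarz inequality over the pairs $(k,j)$,
\begin{align}
\rms{\qbf}\le\sqrt r\sum_{k=1}^K\sum_{j\ne i_k}
\rho_k\frac{|g_{kj}|}{|g_{ki_k}|}\le\sqrt{rM(M-1)I_n}.
\label{eq:interf}
\end{align}

\emph{3) Training:} By Assumption~\ref{as:bounded}(c), any average of sample
gradients at $\thetabf_m$ has squared norm at most
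$\beta_1\|\nabla F_m^k(\thetabf_m)\|^2+\beta_2$. By (b), each mini-batch
gradient then has $\rms{\cdot}$-norm at most $B$. Hence,
\begin{align}
\rms{\Deltabf}\le\eta_nJMB.
\label{eq:train}
\end{align}

The first part of the following result is \cite[Prop.~1]{ZhangDL}.

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{as:convex}--\ref{as:div} hold, and let $\eta_n<1/\lambda$
for all $n$. Then, for every model $m$ and every $S\ge1$,
\begin{align}
\mae[\|\thetabf_{m,SM}-\thetabf_m^\star\|^2]
&\le\Gamma_m\prod_{n=0}^{S-1}G_n\nn\\
&\hspace{-3em}+\sum_{n=0}^{S-1}\big(H(\wbf^{\text{dl}}_n)+C_n\big)
\prod_{s=n+1}^{S-1}G_s
\label{eq:main}
\end{align}
where an empty product equals one,
$\Gamma_m\triangleq\mae[\|\thetabf_{m,0}-\thetabf_m^\star\|^2]$,
$G_n\triangleq4(1-\eta_n\lambda)^{2J}$, and
\begin{align}
C_n&\triangleq4\eta_n^2J^3K^2(\beta_1\mu+\beta_2)+4\eta_n^2J^2\phi
+4M\tilde\sigma_{\text u}^2,\nn\\
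H(\wbf^{\text{dl}}_n)&\triangleq4rMK\sum_{i=1}^M\sum_{k\in\Kc_i}
\frac{\sum_{j\ne i}|\hbf_{k,n}^H\wbf^{\text{dl}}_{j,n}|^2
+\tilde\sigma_{\text d}^2}{|\hbf_{k,n}^H\wbf^{\text{dl}}_{i,n}|^2}.\nn
\end{align}
Moreover, even without $L$-smoothness and Assumption~\ref{as:div},
\eqref{eq:main} holds with $H$ replaced by $\frac MKH$ and $C_n$ replaced by
\begin{align}
C_n'\triangleq4\eta_n^2J^2M^2(\beta_1\mu+\beta_2)
+4M\tilde\sigma_{\text u}^2.\nn
\end{align}
\end{proposition}

\begin{IEEEproof}
Since $M\le K$ and $C_n'\le C_n$, it suffices to prove the last claim. Fix $n$
and set
\begin{gather}
a=\rms{\xbf_n+\zbf},\quad b=\rms{\xbf_{n+1}},\quad u=\rms{\qbf},\nn\\
d=\eta_nJMB,\quad p=1-(1-\eta_n\lambda)^J\in[0,1].\nn
\end{gather}
We have two upper bounds on $b-d$. First, \eqref{eq:frame} and
\eqref{eq:train} give $b-d\le a+u$. Second, Bernoulli's inequality
$p\le J\eta_n\lambda$ and \eqref{eq:radius} give $Mpb\le d$, that is,
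$b-d\le(1-Mp)b$. Averaging the two with weights $1-p$ and $p$, and using
$p(1-Mp)\le\frac1{4M}$, we get
\begin{align}
b-d\le(1-p)a+u+\frac b{4M}.\nn
\end{align}
By \eqref{eq:interf}, $u\le\sqrt{1-1/M}\cdot\sqrt{rM^2I_n}$. The
Cauchy--Schwarz inequality with coefficients $(1,1,\sqrt{1-1/M})$ thus yields
\begin{align}
\Big(1-\frac1{4M}\Big)^2b^2
\le\Big(3-\frac1M\Big)\big[(1-p)^2a^2+d^2+rM^2I_n\big].\nn
\end{align}
Since $4(1-\frac1{4M})^2\ge4-\frac2M\ge3-\frac1M$, it follows that
\begin{align}
b^2\le G_na^2+4d^2+4rM^2I_n.\nn
\end{align}
Now apply \eqref{eq:noise}, together with $G_n\le4$ and
$\frac MKH(\wbf^{\text{dl}}_n)=4rM^2(I_n+V_n)$, to obtain
\begin{align}
\rms{\xbf_{n+1}}^2\le G_n\rms{\xbf_n}^2
+\tfrac MKH(\wbf^{\text{dl}}_n)+C_n'.\nn
\end{align}
Iterating from $\rms{\xbf_0}^2=\Gamma_m$ proves the claim.
\end{IEEEproof}

\subsection{Implications for Downlink Beamforming Design}
The beamformers in \cite{ZhangDL} are chosen to minimize
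$H(\wbf^{\text{dl}}_n)$ in each frame under a transmit power constraint. The
sharper bound only rescales $H$, so it leads to the same design problem.

The proof never shows that a training step moves toward $\thetabf_m^\star$.
This is possible because \eqref{eq:main} never guarantees an improvement on the
initial gap. To see this, let $R_S$ be its right-hand side, so that
$R_0=\Gamma_m$ and $R_{n+1}\ge G_nR_n+C_n$. If $J\eta_n\lambda\le\frac12$, then
$G_n\ge4(1-J\eta_n\lambda)^2\ge1$. Otherwise,
$C_n\ge\mu/\lambda^2\ge\Gamma_m$ by \eqref{eq:radius}. By induction,
$R_S\ge\Gamma_m$ for all $S$, and the same holds with the smaller constants.
Thus, the bound limits how much transmission errors can accumulate, but it does
not by itself establish convergence.

\section{Conclusion}
We have given a self-contained proof of the multi-model optimality gap bound of
\cite{ZhangDL} for all learning rates below $1/\lambda$. The proof splits the
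update over a frame into three parts and averages the resulting triangle
inequality with a standard distance bound. It needs fewer assumptions than the
original statement and gives smaller constants, while leaving the beamforming
design problem unchanged.

\end{document}
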